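\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\cnt}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\| #1\|_\infty}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{A short proof of the stability of the second barycentric formula with simplified weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mascarenhas's theorem that the second barycentric formula with Salzer's simplified weights can be evaluated on $[-1,1]$ in a backward stable way, with a small forward error when the divided differences of the data are moderate. As in the original, the nodes include $\pm1$ and the arithmetic is binary, without overflow or underflow. Both bounds follow from one identity and one count of rounding errors. The proof also gives smaller constants and a componentwise backward error, and it does not require certain sums of nodes to be exact.
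\end{abstract}

\section{Introduction}

The work of Taylor \cite{TAYLOR} in 1945 and of Salzer \cite{SALZER} in 1972 led to the {\it second barycentric formula}
\begin{equation}
\label{bary}
b_n(t;f) := \sum_{i=0}^n \frac{\gamma_i f_i}{t-x_i} \Bigg/ \sum_{i=0}^n \frac{\gamma_i}{t-x_i},
\qquad b_n(x_i;f) := f_i .
\end{equation}
At the Chebyshev points of the second kind, $-\cos(i\pi/n)$, it gives the interpolating polynomial when the $\gamma_i$ are the {\it simplified weights}
\begin{equation}
\label{weights}
\gamma_0 := 1/2, \qquad \gamma_n := (-1)^n/2 \qquad \mathrm{and} \qquad \gamma_i := (-1)^i \ \ \mathrm{for} \ \ 0<i<n.
\end{equation}
A computer holds only approximations of these points. We therefore keep the weights (\ref{weights}) and let the nodes be any floating point numbers
\begin{equation}
\label{nodes}
-1 = x_0 < x_1 < \dots < x_n = 1.
\end{equation}

The main theorem of Mascarenhas \cite[Theorem 2]{MASC} says that the resulting rational function can be evaluated on $[-1,1]$ with a backward error that does not depend on the spacing of the nodes, and with a forward error controlled by the $f_i$ and their first divided differences. Its proof groups neighbouring terms of (\ref{bary}) in four ways, according to the parities of $n$ and of the interval containing $t$. It then uses one auxiliary function for the interior groups and another for the groups at the ends, and derives a backward bound, a forward bound and a size bound for each. These functions must be fed exact values of $2+x_1$, $2-x_{n-1}$ and $x_i+x_{i-1}$. Mascarenhas reports that he found no way to simplify this hypothesis without bringing the node spacing into the bounds, and he meets it with a special procedure for rounding the Chebyshev points.

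Here we keep two ideas from earlier work. The first is to group the denominator into terms of one sign, which goes back to Berrut \cite{BERRUT} and appears in \cite{BOS,FH}. The second, from \cite{MASC}, is to group the numerator in the same way and use the resulting convex combination to control rounding errors. Our contribution is to expand each group about {\it the node closer to $t$}, whereas \cite{MASC} expands the interior groups about their midpoints. One expression then covers all groups and all parities. It contains no sums of nodes, and both error bounds can be read directly from its computed value.

We know of no other proof of Mascarenhas's theorem. The analyses of the usual implementation of the second formula by Higham \cite{HIGHAM}, Mascarenhas and Camargo \cite{MC1} and Fuda, Campagna and Hormann \cite{FCH} allow general weights, but their bounds involve the Lebesgue constant, which (\ref{nodes}) does not control. Camargo \cite{CAMARGO} gives a backward stable algorithm for Floater--Hormann interpolants, based on the first barycentric formula. The change in the interpolant caused by rounding the nodes is a separate question, studied in \cite{MC2}, and we do not address it.

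Section \ref{secPaired} describes the evaluation and states the results, and section \ref{secEnd} concludes. The proofs are in appendix \ref{apProofs} and use no result from the works above.

\section{The second formula in paired form}
\label{secPaired}

An example shows the pattern. Write $d_i := |t-x_i|$ and take $n=4$ and $x_1<t<x_2$. Up to its sign, the numerator of (\ref{bary}) is
\[
\left(\frac{f_1}{d_1}-\frac{f_0}{2d_0}\right)
+\left(\frac{f_2}{d_2}-\frac{f_3}{d_3}\right)
+\left(\frac{f_4}{2d_4}-0\right).
\]
As we walk away from $t$, in either direction, each positive coefficient is followed by a smaller negative one, or by nothing. Each parenthesis thus has the form $uf-u'f'$ with $u>u'\geq0$, and we will evaluate it as
\[
(u-u')f+u'(f-f').
\]
The coefficient of $f$ has been split into two nonnegative parts, so that small relative errors in the parts amount to a small relative error in $f$. This gives backward stability. The second term is at most a moderate multiple of $u-u'$ when the divided difference is moderate, and this gives the forward bound.

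In general, let $x_k<t<x_{k+1}$. To give every node a partner, we add the dummy nodes $x_{-1}:=-2$ and $x_{n+1}:=2$, with $\gamma_i := 0$ and $f_i := 0$ at both. The inner members of the pairs have indices in
\[
J := \big(\{k,\,k-2,\,k-4,\dots\}\cup\{k+1,\,k+3,\,k+5,\dots\}\big)\cap\{0,\dots,n\},
\]
and the partner of $j\in J$ is $j':=j-1$ if $j\leq k$ and $j':=j+1$ if $j>k$. With $w_i:=|\gamma_i|$ and $h_j:=|x_j-x_{j'}|$, we define
\begin{equation}
\label{qr}
q_j := \frac{(w_j-w_{j'})+(w_{j'}h_j)/d_{j'}}{d_j}
\qquad \mathrm{and} \qquad
r_j := \frac{w_{j'}\,(f_j-f_{j'})}{d_{j'}}.
\end{equation}
The {\it paired form} of the second formula is
\begin{equation}
\label{paired}
b_n(t;f)=\sum_{j\in J}\left(q_jf_j+r_j\right)\Bigg/\sum_{j\in J}q_j .
\end{equation}
Our algorithm returns $f_i$ if $t=x_i$, and otherwise evaluates (\ref{qr}) and (\ref{paired}) as written. It takes $O(n)$ operations and two sums of about $n/2$ terms.

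\subsection{Formal results regarding the paired form}
\label{subFormal}

We work in the model of \cite{MASC}. The arithmetic is binary, with machine precision $\epsilon$ and no overflow or underflow, and $t$, the $x_i$ and the $f_i$ are floating point numbers. Each arithmetic operation returns its exact result times $(1+\delta)^{\pm1}$ with $|\delta|\leq\epsilon$, and commits no error if that result is a floating point number. Any summation method may be used, provided that the computed sum of $a_0,\dots,a_l$ has the form
\begin{equation}
\label{sum}
\sum_{i=0}^l(1+\delta_i\sigma_l\epsilon)\,a_i \qquad \mathrm{with} \qquad |\delta_i|\leq1,
\end{equation}
where the constants $1\leq\sigma_1\leq\sigma_2\leq\cdots$ do not depend on the $a_i$. For instance, $\sigma_l$ is about $l$ for recursive summation and $2+O(l\epsilon)$ for Kahan's summation \cite{BOOK}. We write
\[
m:=\left\lfloor\frac{n+1}{2}\right\rfloor \qquad \mathrm{and} \qquad
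\Delta f_i:=\frac{f_i-f_{i-1}}{x_i-x_{i-1}} \ \ \mathrm{for} \ \ 1\leq i\leq n.
\]

\begin{thm}
\label{thmMain}
In the model above, let $n\geq2$ and $t\in[-1,1]$, and take the weights (\ref{weights}) and nodes as in (\ref{nodes}). Suppose that $(15+2\sigma_m)\epsilon<1$ and put
\[
\eta:=\frac{(15+2\sigma_m)\epsilon}{1-(15+2\sigma_m)\epsilon}.
\]
The value $\hat b_n(t;f)$ computed from the paired form equals $b_n(t;\hat f)$ for a vector $\hat f$ with
\begin{equation}
\label{back}
|\hat f_i-f_i|\leq\eta\,|f_i| \qquad \mathrm{for} \ \ 0\leq i\leq n,
\end{equation}
and it satisfies
\begin{equation}
\label{forw}
|\hat b_n(t;f)-b_n(t;f)|\leq\eta\left(\nrm{f}+2\nrm{\Delta f}\right).
\end{equation}
\end{thm}

Let us check that this contains Theorem 2 of \cite{MASC}.\footnote{The floating point nodes are called $\hat x_i$ in the hypotheses of that theorem, and $x_i$ in its definition of $\Delta f$ and in its proof.} That theorem assumes the exactness of the sums of nodes mentioned in the introduction, and that $(20+2.02\sigma_m)\epsilon<0.01$. It asserts the existence of an evaluation with $\hat b_n(t;f)=b_n(t;\hat f)$ and
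\begin{align*}
|\hat f_i-f_i| &\leq(16.6+2.1\sigma_m)\max\{|f_{i-1}|+|f_i|,\ |f_i|+|f_{i+1}|\}\,\epsilon,\\
|\hat b_n-b_n| &\leq\big((45.6+6.2\sigma_m)\nrm{f}+(37.4+4.1\sigma_m)\nrm{\Delta f}\big)\,\epsilon.
\end{align*}
Under the same condition on $\epsilon$ we have $\eta\leq(15+2\sigma_m)\epsilon/0.99$, so that (\ref{back}) and (\ref{forw}) give
\begin{align*}
|\hat f_i-f_i| &\leq(15.2+2.03\sigma_m)\,|f_i|\,\epsilon,\\
|\hat b_n-b_n| &\leq\big((15.2+2.03\sigma_m)\nrm{f}+(30.4+4.06\sigma_m)\nrm{\Delta f}\big)\,\epsilon.
\end{align*}
Every constant is smaller, and the perturbation of $f_i$ no longer involves its neighbours.

The other theorem in \cite{MASC}, Theorem 1, bounds only the backward error, and assumes that $2+x_1$ and $2-x_{n-1}$ are floating point numbers. Its constant is smaller than the one above when $\sigma_n$ is small. Although it plays no part in our main proof, we note that it too holds without the extra assumption.

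\begin{prop}
\label{propBack}
In the setting of Theorem \ref{thmMain}, suppose that $(8+\sigma_n+\sigma_m)\epsilon<0.01$. For $x_k<t<x_{k+1}$, evaluate the numerator of (\ref{bary}) term by term and its denominator as $(-1)^k\sum_{j\in J}q_j$. The computed quotient equals $b_n(t;\tilde f)$ for a vector $\tilde f$ with
\[
|\tilde f_i-f_i|\leq(8.1+1.1\sigma_n+1.1\sigma_m)\,|f_i|\,\epsilon.
\]
\end{prop}

\section{Conclusions and future work}
\label{secEnd}

For the simplified weights and $t\in[-1,1]$, one evaluation of the second formula has both a componentwise backward bound and a forward bound in terms of divided differences. The Chebyshev points may be rounded in any way that preserves (\ref{nodes}). Our bounds concern the order of operations in section \ref{secPaired}, and we make no new claim about the implementation in \cite{MASC} or the usual one. An experimental comparison of the three remains to be done.

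\appendix

\section{Proofs}
\label{apProofs}

\subsection{Notation and conventions}

A hat on a quantity formed by the algorithm denotes its computed value. We use Stewart's error counters \cite{BOOK}, with a real index as in \cite{MASC}, but with a slightly wider range which absorbs (\ref{sum}) directly. For $0\leq\rho<1/\epsilon$, each occurrence of $\cnt{\rho}$ stands for some number in the interval
\[
\left[\,1-\rho\epsilon,\ (1-\rho\epsilon)^{-1}\right].
\]
These intervals grow with $\rho$ and contain $[1-\rho\epsilon,\,1+\rho\epsilon]$. Hence an arithmetic operation contributes a factor $\cnt{1}$, and the sum (\ref{sum}) contributes a factor $\cnt{\sigma_l}$ to each term. For $(\rho+\tau)\epsilon<1$ and $a_i\geq0$ we have
\begin{equation}
\label{rules}
\cnt{\rho}\cnt{\tau}^{\pm1}=\cnt{\rho+\tau},\qquad
\sum_i\big(a_i\cnt{\rho}\big)=\Big(\sum_i a_i\Big)\cnt{\rho},\qquad
|\cnt{\rho}-1|\leq\frac{\rho\epsilon}{1-\rho\epsilon}.
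\end{equation}
The first rule holds because $(1-\rho\epsilon)(1-\tau\epsilon)\geq1-(\rho+\tau)\epsilon$, the second because intervals are convex, and the third by the definition. Absolute values, differences of weights and multiplications by weights are exact, since $w_i\in\{0,1/2,1\}$.

\subsection{An overview of the proof of Theorem \ref{thmMain}}

There is nothing to prove when $t$ is a node, so we assume that $x_k<t<x_{k+1}$ and write
\[
u_i:=w_i/d_i \qquad \mathrm{and} \qquad q:=\sum_{j\in J}q_j.
\]
The following lemma collects what we need from exact arithmetic.

\begin{lem}
\label{lemPairs}
The pairs $\{j,j'\}$ with $j\in J$ are disjoint and cover $\{0,\dots,n\}$, and there are at most $m+1$ of them. For every $j\in J$ and every real vector $f$,
\begin{equation}
\label{facts}
q_j=u_j-u_{j'}>0,\qquad r_j=u_{j'}(f_j-f_{j'}),\qquad |r_j|\leq2q_j\nrm{\Delta f}
\end{equation}
and
\begin{equation}
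\label{exact}
b_n(t;f)=\frac1q\sum_{j\in J}(u_jf_j-u_{j'}f_{j'})=\frac1q\sum_{j\in J}(q_jf_j+r_j).
\end{equation}
The denominator of (\ref{bary}) is $(-1)^kq$.
\end{lem}

We show next that rounding multiplies each $q_jf_j$ and each $r_j$ by a factor close to one. Comparing the result with the first sum in (\ref{exact}) gives the backward bound, and comparing it with the second gives the forward bound.

\subsection{Proof of Theorem \ref{thmMain}}

Each of $d_j$, $d_{j'}$, $h_j$ and $f_j-f_{j'}$ is computed with one rounding. Therefore $r_j$ and $(w_{j'}h_j)/d_{j'}$ are computed with factors $\cnt{3}$. The difference $w_j-w_{j'}$ is nonnegative, because either $w_j=1$ or $x_j$ is an endpoint, whose partner is a dummy node. By (\ref{rules}), the numerator of $q_j$ is then computed with a factor $\cnt{4}$, and
\[
\hat q_j=q_j\cnt{6},\qquad \hat r_j=r_j\cnt{3}.
\]
Thus the $j$-th term in the numerator of (\ref{paired}) is computed as $q_jf_j\cnt{8}+r_j\cnt{4}$. The sums have at most $m+1$ terms, so each contributes factors $\cnt{\sigma_m}$. Since the $q_j$ are positive, $\hat q=q\cnt{6+\sigma_m}$. After the final division we have
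\begin{equation}
\label{key}
\hat b_n(t;f)=\frac1q\sum_{j\in J}\left(\alpha_jq_jf_j+\beta_jr_j\right),
\qquad \alpha_j=\cnt{15+2\sigma_m},\quad\beta_j=\cnt{11+2\sigma_m}.
\end{equation}
In particular, $|\alpha_j-1|\leq\eta$ and $|\beta_j-1|\leq\eta$.

For the backward bound, define $\hat f$ on each pair by
\[
\hat f_j:=\frac{\alpha_jq_j+\beta_ju_{j'}}{q_j+u_{j'}}\,f_j
\qquad \mathrm{and} \qquad
\hat f_{j'}:=\beta_jf_{j'}.
\]
Both multipliers are convex combinations of $\alpha_j$ and $\beta_j$, and so (\ref{back}) holds. Since $q_j+u_{j'}=u_j$, we have
\[
u_j\hat f_j-u_{j'}\hat f_{j'}=\alpha_jq_jf_j+\beta_ju_{j'}(f_j-f_{j'})=\alpha_jq_jf_j+\beta_jr_j,
\]
and (\ref{exact}) and (\ref{key}) show that $\hat b_n(t;f)=b_n(t;\hat f)$.

For the forward bound, subtract (\ref{exact}) from (\ref{key}) and use (\ref{facts}):
\[
|\hat b_n(t;f)-b_n(t;f)|\leq\frac{\eta}{q}\sum_{j\in J}\left(q_j|f_j|+|r_j|\right)
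\leq\eta\left(\nrm{f}+2\nrm{\Delta f}\right).
\]
This is (\ref{forw}). \qed

\subsection{Proofs of the lemma and the proposition}

{\bf Proof of Lemma \ref{lemPairs}.}
The pairs cut the lists $k,k-1,\dots,0$ and $k+1,k+2,\dots,n$ into consecutive blocks of two, with a dummy index completing a list of odd length. They are thus disjoint and cover $\{0,\dots,n\}$. As they use at most $n+3$ indices, there are at most $\lfloor(n+3)/2\rfloor=m+1$ of them.

The node $x_j$ lies between $t$ and $x_{j'}$. Hence $d_j=d_{j'}-h_j$ and
\[
d_j(u_j-u_{j'})=w_j-u_{j'}(d_{j'}-h_j)=(w_j-w_{j'})+u_{j'}h_j=d_jq_j,
\]
so that $q_j=u_j-u_{j'}$. The expression for $r_j$ in (\ref{facts}) is its definition. If $j'$ is a dummy index then $q_j=u_j>0$ and $r_j=0$. Otherwise $0<j<n$ and $w_j=1\geq w_{j'}$, and the last display gives $0<u_{j'}h_j\leq d_jq_j$. In this case too $q_j>0$ and, as $d_j\leq2$,
\[
|r_j|\leq u_{j'}h_j\nrm{\Delta f}\leq2q_j\nrm{\Delta f}.
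\]

Finally, $(-1)^k\gamma_i/(t-x_i)$ equals $(-1)^{k-i}u_i$ for $i\leq k$ and $(-1)^{i-k-1}u_i$ for $i>k$. That is, it equals $u_j$ for $i=j\in J$ and $-u_{j'}$ for $i=j'$. Therefore
\[
(-1)^k\sum_{i=0}^n\frac{\gamma_if_i}{t-x_i}=\sum_{j\in J}(u_jf_j-u_{j'}f_{j'})=\sum_{j\in J}(q_jf_j+r_j).
\]
Taking $f_0=\dots=f_n=1$, for which all $r_j$ vanish, we see that the denominator of (\ref{bary}) is $(-1)^kq$, and (\ref{exact}) follows. \qed

\medskip
\noindent
{\bf Proof of Proposition \ref{propBack}.}
We first save one rounding in the count for $q_j$. Its numerator is $a+c$, where $a:=w_j-w_{j'}$ is exact and $c:=(w_{j'}h_j)/d_{j'}$ is computed as $c\cnt{3}$. If $w_{j'}\in\{0,1\}$ then $c=0$ or $a=0$, and the addition is exact. If $w_{j'}=1/2$ then $a=1/2>c$, because $h_j<d_{j'}$. Since $\epsilon<0.01$, in this case
\[
|c\cnt{3}-c|\leq\frac{a+c}{2}\cdot\frac{3\epsilon}{1-3\epsilon}\leq2\epsilon\,(a+c),
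\]
and the sum is $(a+c)\cnt{2}$ before it is rounded. In all cases the computed numerator is $(a+c)\cnt{3}$, so that $\hat q_j=q_j\cnt{5}$ and $\hat q=q\cnt{5+\sigma_m}$.

The term $\gamma_if_i/(t-x_i)$ enters the computed numerator of (\ref{bary}) with a factor $\cnt{2+\sigma_n}$. After the division we obtain $b_n(t;\tilde f)$ with $\tilde f_i=f_i\cnt{8+\sigma_n+\sigma_m}$. By (\ref{rules}), $|\tilde f_i-f_i|\leq(8+\sigma_n+\sigma_m)|f_i|\epsilon/0.99$, which implies the stated bound. \qed

\end{document}
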